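# A Dvoretzky–Kiefer–Wolfowitz inequality for maximum likelihood in convex and k-monotone estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix an integer $k\ge2$. We show that Marshall's inequality fails, with any constant, for the Maximum Likelihood estimator of a $k$-monotone density. Its main statistical consequence nevertheless holds. For i.i.d. samples from an arbitrary $k$-monotone density, the Kolmogorov error of the estimator is sub-Gaussian on the scale $n^{-1/2}$, with constants depending only on $k$. We also characterize the densities for which the estimator is asymptotically equivalent to the empirical distribution function, and bound its pointwise errors by the local Hellinger modulus of continuity.

**Key words and phrases:** B-spline, Convex density, $k$-monotone density, Kiefer–Wolfowitz theorem, Marshall's lemma, Maximum Likelihood estimation.

## 1 Introduction and main results

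### 1.1 Maximum Likelihood in monotone estimation

Let $X_1,\dots,X_n$ be independent with density $g_0$ on $(0,\infty)$, distribution function $G_0$ and empirical distribution function $\mathbb G_n$. We identify distribution functions with their measures. When $g_0$ is nonincreasing, the distribution function $\widehat G_n$ of the Maximum Likelihood Estimator (MLE) satisfies the inequality of Marshall (1970),
$$\|\widehat G_n-G_0\|_\infty\le\|\mathbb G_n-G_0\|_\infty. \tag{1.1}$$
The MLE therefore inherits the Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)),
$$\mathbb P\big(\sqrt n\,\|\mathbb G_n-G_0\|_\infty>t\big)\le 2e^{-2t^2}, \tag{1.2}$$
with no further assumption on $g_0$. Under curvature and support conditions, Kiefer and Wolfowitz (1976) deduced from Marshall's lemma that $\widehat G_n$ and $\mathbb G_n$ differ by $o(n^{-1/2})$.

### 1.2 Convex and k-monotone estimation

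Throughout, $k\ge2$ is a fixed integer, $K_t(x)=(t-x)_+^{k-1}$, and $\mathcal P$ is the space of polynomials of degree less than $k$. By Williamson (1956), the integrable $k$-monotone functions on $(0,\infty)$ form the cone
$$\mathcal M=\Big\{f=\int K_t\,d\nu_f(t):\ \nu_f\ge0,\ \int t^k\,d\nu_f(t)<\infty\Big\}.$$
Here $\nu_f=(-1)^kf^{(k)}/(k-1)!$ in the sense of distributions, and we use the same notation for differences of such functions. The case $k=2$ is that of convex densities.

From now on, $g_0\in\mathcal M$, $\widehat g_n$ maximizes the likelihood over the densities in $\mathcal M$, and $\widehat G_n$ is its distribution function. See Groeneboom, Jongbloed and Wellner (2001), Balabdaoui and Wellner (2010) and Seregin (2010) for existence and uniqueness. Differentiating the likelihood along segments gives
$$\int \frac{f}{\widehat g_n}\,d\mathbb G_n\le\int f\qquad\text{for all }f\in\mathcal M. \tag{1.3}$$

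For $k=2$, Dümbgen, Rufibach and Wellner (2007) proved (1.1) with a factor 2 for the Least Squares estimator. For the MLE they obtained only a lower bound on $\widehat G_n-G_0$. Balabdaoui and Wellner (2007a) then proved a Kiefer–Wolfowitz theorem for the Least Squares estimator. Balabdaoui and Rufibach (2007), whose paper is our starting point, proposed an integrated version of Marshall's inequality for that estimator. They named the missing inequality for the MLE as the main reason for working with Least Squares, and raised the case $k>2$. None of these Least Squares results is used below.

Balabdaoui and Wellner (2007a) asked for a Marshall lemma for the MLE, and asked whether its distribution function is asymptotically minimax. They also conjectured the rate $(n^{-1}\log n)^{(k+1)/(2k+1)}$ for $\|\widehat G_n-\mathbb G_n\|$ under smoothness and curvature conditions. The best published global result that we know is the Hellinger rate $n^{-k/(2k+1)}$ of Gao and Wellner (2009), obtained under boundedness assumptions. For the log-concave MLE, Kim, Guntuboyina and Samworth (2018) proved a Marshall inequality for a special class of true densities.

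### 1.3 Marshall's inequality fails for the MLE

The first question has a negative answer.

**Proposition 1.1.** *For every $k\ge2$ and $B>0$, there are a $k$-monotone density $g_0$ and distinct points $X_1,\dots,X_n$ in $\{g_0>0\}$ such that*
$$\|\widehat G_n-G_0\|_\infty>B\,\|\mathbb G_n-G_0\|_\infty .$$

Thus (1.2) cannot be transferred to the MLE through an inequality of the form (1.1).

### 1.4 The main results

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $k$ and may change from line to line.

**Theorem 1.2.** *For every $k$-monotone density $g_0$, every $n\ge1$ and every $t>0$,*
$$\mathbb P\big(\sqrt n\,\|\widehat G_n-G_0\|_\infty>t\big)\le Ce^{-ct^2}.$$

The density may be unbounded or heavy-tailed, and its mixing distribution is arbitrary. The theorem follows from a finer comparison of $\widehat G_n$ with $\mathbb G_n$. For $0<r\le1$, let
$$m_0(r)=\sup\Big\{G_0(I):\ \inf_{p\in\mathcal P}\int_I|g_0-p|\le\sqrt{rG_0(I)}\Big\},$$
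where $I$ ranges over the compact intervals in $(0,\infty)$. This is the largest mass of an interval on which $g_0$ is nearly polynomial. Taking $p=0$ shows that $m_0(r)\ge r$.

**Theorem 1.3.** *For every $k$-monotone density $g_0$, $n\ge1$, $0<r\le1$ and $m_0(r)\le m\le1$,*
$$\mathbb P\big(\|\widehat G_n-\mathbb G_n\|_\infty>C\sqrt{rm}\big)\le \frac Cm\,e^{-cnr}.$$

Theorem 1.3 and Proposition 1.1 are proved in Section 2.

*Proof of Theorem 1.2.* We may assume $t\le\sqrt n$. Apply Theorem 1.3 with $m=1$ and $r$ a small multiple of $t^2/n$, and combine it with (1.2). □

**Corollary 1.4.** *Let $g_0$ be a $k$-monotone density.*

*(a) We have $\sqrt n\,\|\widehat G_n-\mathbb G_n\|_\infty\to0$ in probability if and only if there is no interval of positive $G_0$-probability on which $g_0$ is a polynomial of degree less than $k$.*

*(b) If $(-1)^kg_0^{(k)}\ge\beta g_0^{k+1}$ on $(0,\infty)$ in the sense of measures, for some $\beta>0$, then almost surely*
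$$\|\widehat G_n-\mathbb G_n\|_\infty=O\big((n^{-1}\log n)^{(k+1)/(2k+1)}\big).$$

*Proof.* (a) Suppose there is no such interval. Then $m_0(r)\to0$ as $r\to0$. Indeed, every interval of mass above $\varepsilon$ contains one of finitely many fixed compact intervals of mass $\varepsilon/3$, and on each of these $g_0$ has positive $L_1$ distance from $\mathcal P$. For fixed $m$ and $r=1/(n\sqrt m)$, Theorem 1.3 gives
$$\limsup_n\mathbb P\big(\sqrt n\|\widehat G_n-\mathbb G_n\|_\infty>Cm^{1/4}\big)\le Cm^{-1}e^{-c/\sqrt m}.$$
Now let $m\to0$.

Conversely, take a smooth $\chi\ge0$, not identically zero, supported in an interval on which $g_0$ is a positive element of $\mathcal P$. Then $\int\chi^{(k)}d\widehat G_n\ge0=\int\chi^{(k)}dG_0$. Integration by parts gives
$$\sqrt n\|\widehat G_n-\mathbb G_n\|_\infty\int|\chi^{(k+1)}|\ge-\sqrt n\int\chi^{(k)}d\mathbb G_n,$$
and the right side has a nondegenerate normal limit.

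(b) Let $I$ and $p$ be as in the definition of $m_0(r)$, with $\mu=G_0(I)$ at least a large multiple of $r$. The middle third of $I$ carries a fixed fraction of $\int_I|p|$, so it has probability at least $c\mu$. Let $\chi\ge0$ be smooth, supported in $I$ and equal to 1 on the middle third, with $|\chi^{(k)}|\le C|I|^{-k}$. By Hölder's inequality,
$$c\beta\mu^{k+1}|I|^{-k}\le\beta\int\chi g_0^{k+1}\le\int\chi^{(k)}(g_0-p)\le C|I|^{-k}\sqrt{r\mu}.$$
Hence $m_0(r)=O(r^{1/(2k+1)})$. Apply Theorem 1.3 with $m=m_0(r)$ and $r$ a large multiple of $n^{-1}\log n$, and use the Borel–Cantelli lemma. □

Part (b) gives the conjectured rate on the whole half line, and needs no upper bound on $g_0$ or its derivatives.

The same method controls the density. For $x>0$ and $0\le j\le k-1$, with derivatives taken from the right, let
$$\omega_{n,j}(x)=\sup\Big\{|f^{(j)}(x)-g_0^{(j)}(x)|:\ f\in\mathcal M,\ \int(\sqrt f-\sqrt{g_0})^2\le\frac1n\Big\}.$$

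**Theorem 1.5.** *For every $k$-monotone density $g_0$, $n\ge1$, $x>0$, $0\le j\le k-1$ and $t\ge1$,*
$$\mathbb P\big(|\widehat g_n^{(j)}(x)-g_0^{(j)}(x)|>Ct\,\omega_{n,j}(x)\big)\le Ce^{-ct}.$$

*Proof.* We use the notation of Section 2. Apply Proposition 2.6 with $r=t/n$ to a cell with left endpoint $x$. With probability at least $1-Ce^{-ct}$, we have $\widehat g_n-g_0=A_2(f_1-f_2)$ on this cell, with $f_1,f_2\in\mathcal B(r)$. The functions $g_0+(f_i-g_0)/(2t)$ belong to $\mathcal B(1/(2n))$, and $\int(\sqrt f-\sqrt{g_0})^2\le2\rho(f-g_0)$ for all $f\in\mathcal M$. The error is therefore at most $4A_2t\,\omega_{n,j}(x)$. □

*Local optimality.* Restricting $\omega_{n,j}(x)$ to densities changes it by at most a constant factor and a term of order $|g_0^{(j)}(x)|/\sqrt n$. Up to this term, it is the two-point benchmark of Donoho and Liu (1991); see also Cai and Low (2015). For $k\ge3$, the pointwise theory of Balabdaoui and Wellner (2007b) assumed smoothness and a spline conjecture, which Balabdaoui, Foucart and Wellner (2013) disproved for $k=3$. Theorem 1.5 needs neither.

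*What remains open.* Theorem 1.2 shows that $\widehat G_n$ attains the minimax rate over the entire class. We do not show that it attains the exact minimax constant. Our constants depend on $k$, so completely monotone estimation is not covered.

*Method.* The knots of $\widehat g_n$ play no role. We partition the half line into deterministic cells, on which every $k$-monotone function near $g_0$ is almost polynomial. Integration by parts in (1.3) produces a boundary term that is almost nondecreasing along the line. A cut-off construction bounds this term by its own increments, and this forces it to be small. The last step is inspired by the hole-filling argument of Widman (1971). Inequality (2.6) below is a form of the identity of Marsden (1970). Replacing a likelihood ratio by a bounded function is a familiar device for convex models; see van de Geer (2000).

## 2 Intermediate results and proofs

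### 2.1 The results

We measure size by a symmetric version of the squared Hellinger distance. With $0/0=0$, let
$$\Phi(x,v)=\frac{v^2}{g_0(x)+|v|},\qquad \rho_I(u)=\int_I\Phi(x,u(x))\,dx .$$
The function $\Phi$ is even and convex in $v$, and nondecreasing in $x$. For $\lambda\ge1$ we have $\lambda\rho_I(u)\le\rho_I(\lambda u)\le\lambda^2\rho_I(u)$. By the Cauchy–Schwarz inequality,
$$\rho_I(u)\le\int_I|u|\le\sqrt{\rho_I(u)G_0(I)}+\rho_I(u). \tag{2.1}$$
Given a level $r>0$, define the norm
$$\|u\|_I=\inf\{\lambda>0:\rho_I(u/\lambda)\le r\},$$
which is monotone in $|u|$ and in $I$. We omit $I$ when $I=(0,\infty)$. Let
$$\mathcal B(r)=\{f\in\mathcal M:\rho(f-g_0)\le r\}.$$
This set is convex, and $(f+g_0)/2\in\mathcal B(r)$ whenever $f\in\mathcal B(2r)$.

**Definition 2.1.** For $I=[a,b]\subset(0,\infty)$ with $a<b$, and $x\in I$, put $d_I(x)=\min(x-a,b-x)$ and
$$e_I(x)=\max\{|p(x)|:p\in\mathcal P,\ \|p\|_I\le1\},\qquad E_I(x)=\sum_{i=0}^{k-1}\frac{(b-x)^i}{\|(b-\cdot)^i\|_I}.$$
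Let $\kappa_I=d_I^{k-1}/e_I$ on $I$, and $\kappa_I=0$ elsewhere. We call $I$ an *$r$-cell* if
$$\Gamma_r(I):=\sup_{f\in\mathcal B(r)}\int\kappa_I\,d\nu_f=1 .$$
An *$r$-block* is a union of $k+1$ consecutive $r$-cells.

Note that $\|E_I\|_I\le k$, that $E_I$ is nonincreasing, and that
$$E_I(x')\le2^{k-1}E_I(x)\quad\text{if }b-x'\le2(b-x). \tag{2.2}$$

**Lemma 2.1.** *(a) We have $E_I/k\le e_I\le CE_I$.*

*(b) Let $u\in\mathcal M-\mathcal M$ and $\tau=\int\kappa_I\,d|\nu_u|$. Then $\|u-p\|_I\le C\tau$ for some $p\in\mathcal P$. The supremum norm and total variation of $u/E_I$ on $I$ are at most $C(\tau+\|u\|_I)$.*

*(c) The function $\kappa_{[a,b]}(t)$ is continuous in $(a,b,t)$, increases with the interval, and is at most $(b-a)^k/r$.*

**Lemma 2.2.** *Starting from any point, consecutive $r$-cells can be laid out in both directions, and they exhaust $(0,\infty)$. Every $r$-cell is covered by at most $C$ cells of level $2r$.*

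We write $u\equiv v$ on an interval if both $u=v$ and $\nu_u=\nu_v$ there, including any atoms at its endpoints. The next result cuts off a function while controlling both its size and its $k$-th derivative. It requires no comparability between the lengths of the cells, or between the values of $g_0$ on them.

**Proposition 2.3.** *There is $C_0\ge1$, depending only on $k$, such that every $r$-block $J=[\alpha,\alpha']$ admits a function $f_J\in\mathcal B(r)$ with the following property. Let $f_1,f_2\in\mathcal M$, $u=f_1-f_2$, and let $\lambda>0$ satisfy $\lambda\ge\|u\|_J$. Then there is $\phi\in\mathcal M-\mathcal M$ with $\phi\equiv u$ on $(0,\alpha]$ and $\phi\equiv0$ on $[\alpha',\infty)$, such that both $v=\phi$ and $v=u-\phi$ satisfy*
$$\|v\|_J\le C_0\lambda,\qquad|\nu_v|\le C_0(\nu_{f_1}+\nu_{f_2}+\lambda\nu_{f_J}).$$

Put $q=C_0/(C_0+1)$. Repeated cut-offs show that a function which is locally close to $g_0$ is locally built from functions that are globally close to $g_0$.

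**Proposition 2.4.** *Let $J_{-N},\dots,J_N$ be consecutive $r$-blocks, $N\ge1$. Let $f\in\mathcal M$ satisfy $\nu_f\le A\nu_h$ on $J_{-N}\cup J_N$, for some $h\in\mathcal B(r)$. Then $f-g_0\equiv\Lambda(f_1-f_2)$ on $J_0$, where $f_1,f_2\in\mathcal B(r)$ and*
$$0<\Lambda\le C\Big(1+Aq^N+\sum_{|l|\le N}q^{|l|}\|f-g_0\|_{J_l}\Big).$$

In such a representation $\Lambda$ can be increased at will, by moving $f_1$ and $f_2$ towards $g_0$.

We now bring in the data. For an interval $U$, let
$$\mathcal L_U(u)=\int_U\frac{u}{\widehat g_n}\,d\mathbb G_n-\int_Uu,\qquad D_n(t)=-\mathcal L_{(0,\infty)}(K_t).$$
By (1.3), $0\le D_n(t)\le t^k/k$. Also $\int D_n\,d\nu_{\widehat g_n}=-\mathcal L_{(0,\infty)}(\widehat g_n)=0$. For $u\in\mathcal M-\mathcal M$, define
$$V_u(x)=\mathcal L_{(0,x]}\Big(\int_{(x,\infty)}K_t\,d\nu_u(t)\Big)=\mathcal L_{(0,x]}(u)+\int_{(0,x]}D_n\,d\nu_u,$$
and put $W_f=V_{f-\widehat g_n}$. The second expression shows that, for $f\in\mathcal M$ and $x<y$,
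$$V_{\widehat g_n}=\mathbb G_n-\widehat G_n,\qquad W_f(y)-W_f(x)\ge\mathcal L_{(x,y]}(f-\widehat g_n). \tag{2.3}$$
The linear map $V$ is local: if $u\equiv0$ on $[a,b]$ with $a<b$, then $V_u=0$ on $[a,b]$. Indeed, $\int_{(b,\infty)}K_t\,d\nu_u$ is a polynomial on $(0,b]$ which vanishes on $[a,b]$.

For an $r$-cell $I$, let
$$\mathcal F(I,A)=\Big\{f\in\mathcal M:\ \|f-g_0\|_I\le A,\ \int\kappa_I\,d\nu_f\le A\Big\}.$$
Thus $\mathcal B(r)\subset\mathcal F(I,1)$. Probabilities of exceptional sets are outer probabilities where necessary.

**Lemma 2.5.** *Let $A\ge1$ and $0<\zeta\le1$. There are $C,c>0$, depending only on $k,A,\zeta$, such that for every $r$-cell $I$ the following holds with probability at least $1-Ce^{-cnr}$. If $\widehat g_n\in\mathcal F(I,A)$, then for all $f\in\mathcal F(I,A)$ and all $x<y$ in $I$,*
$$W_f(y)-W_f(x)\ge\tfrac12\rho_{[x,y]}(\widehat g_n-g_0)-33\rho_{[x,y]}(f-g_0)-\zeta r .$$

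The following proposition is the central step.

**Proposition 2.6.** *There are $A_1,A_2\ge1$, depending only on $k$, such that for every $r>0$ and every $r$-cell $I$, with probability at least $1-Ce^{-cnr}$:*

*(i) $|W_f(x)|\le A_1r$ for all $f\in\mathcal B(r)$ and $x\in I$;*

*(ii) $\widehat g_n-g_0\equiv A_2(f_1-f_2)$ on $I$, for some $f_1,f_2\in\mathcal B(r)$.*

We call an $r$-cell *good* if (i) and (ii) hold.

### 2.2 Proofs

**Proof of Lemma 2.1.** (a) Each term of $E_I$ is at most $e_I$. For the other inequality, write $y=b-x$ and let $p(y)=\sum_ic_iy^i$ have norm at most 1. Inverting a Vandermonde matrix gives
$$|c_i|y^i\le C\sum_{l=1}^k|p(ly/k)|.$$
Since $\Phi$ is nondecreasing in its first argument,
$$\int_0^{b-a}\Phi\big(b-y,p(ly/k)\big)dy\le\int_0^{b-a}\Phi\big(b-ly/k,p(ly/k)\big)dy\le kr .$$
Thus $|c_i|\,\|y^i\|_I\le C$, and so $|p|\le CE_I$.

(b) For each $t\in(a,b)$ we find $p_t\in\mathcal P$ with
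$$|K_t-p_t|\le C\kappa_I(t)E_I\quad\text{on }I. \tag{2.4}$$
If $t$ is in the left half of $I$, take $p_t=0$. This works because $K_t\le d_I(t)^{k-1}1_{[a,t]}$ on $I$ and $E_I$ is nonincreasing.

Otherwise put $s=b-t=d_I(t)$, and let $i$ index the largest term of $E_I(t)$. Then $E_I(x)/E_I(t)\ge(y/s)^i/k$. Let $p_t$ consist of the terms of $(y-s)^{k-1}$ of degree at least $i$ in $y$. Considering $y\le s$ and $y\ge s$ separately gives $|K_t-p_t|\le(2s)^{k-1}(y/s)^i$, which proves (2.4).

On each side of $t$, the function $(K_t-p_t)/E_I$ is rational of bounded degree. Its total variation is therefore also at most $C\kappa_I(t)$. For $t\notin(a,b)$, $K_t$ is polynomial on $I$. Integrating against $\nu_u$ gives $p\in\mathcal P$ such that $(u-p)/E_I$ has supremum norm and variation at most $C\tau$. Hence $\|u-p\|_I\le C\tau$ and $\|p\|_I\le\|u\|_I+C\tau$. By (a), the rational function $p/E_I$ has supremum norm and variation at most $C\|p\|_I$.

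(c) For $p\ne0$, the quantity $\rho_{[a,b]}(p/\lambda)$ is jointly continuous and strictly decreasing in $\lambda$. So $\|p\|_{[a,b]}$ is continuous in $(a,b,p)$, and the continuity of $\kappa$ follows. Enlarging $I$ increases $d_I$ and decreases $e_I$. Finally, (2.1) gives $e_I\ge r/(b-a)$. □

**Proof of Lemma 2.2.** By (2.1), every $f\in\mathcal B(r)$ has $\int f\le1+\sqrt r+r$, so that $\nu_f([a,\infty))\le k(1+\sqrt r+r)/a^k$. By Lemma 2.1(c), $\Gamma_r([a,b])$ is then continuous. It tends to zero as $b-a\to0$, uniformly for $a$ bounded away from 0.

For $b\ge3a$, use the function $g_0+rkK_{2a}/(2a)^k\in\mathcal B(r)$. By (2.1) and the equivalence of norms on $\mathcal P$, we have $e_{[a,b]}\le C(\sqrt r+r)/(b-a)$. Hence
$$\Gamma_r([a,b])\ge\frac{cr}{\sqrt r+r}\cdot\frac{b-a}{a},$$
which tends to infinity with $b/a$. The first assertion follows.

Suppose the $r$-cell $I$ contains $M$ consecutive $2r$-cells. We display the level as a superscript. By Lemma 2.1(a), $\rho_I(e_I^r)\le C'r$ for a constant $C'$ depending only on $k$. So one of these cells, $I'$, satisfies $\rho_{I'}(e^r_I)\le C'r/M$.

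If $\lambda=\sqrt{M/C'}\ge1$, then $\rho_{I'}(\lambda p)\le r$ for every $p\in\mathcal P$ with $\rho_I(p)\le r$. Consequently $e^{2r}_{I'}\ge\lambda e^r_I$ on $I'$, and $\kappa_I^r\ge\lambda\kappa^{2r}_{I'}$. Averaging the elements of $\mathcal B(2r)$ with $g_0$ yields
$$1=\Gamma_r(I)\ge\tfrac\lambda2\,\Gamma_{2r}(I')=\tfrac\lambda2 .$$
Thus $M\le4C'$, which proves the second assertion. □

**Proof of Proposition 2.3.**

*Step 1: normalization.* Let $I_0,\dots,I_k$ be the cells of $J$. For each $l$, choose $f\in\mathcal B(r)$ with $\int\kappa_{I_l}d\nu_f\ge1/2$, and let $f_J$ be the average of these $k+1$ functions. Put
$$\nu=(\nu_{f_1}+\nu_{f_2})/\lambda+(2k+2)\nu_{f_J},$$
and replace $u$ by $u/\lambda$. Then $\|u\|_J\le1$, $|\nu_u|\le\nu$ and $\int\kappa_{I_l}d\nu\ge1$. It suffices to construct $\phi$ with $\|\phi\|_J\le C$ and $|\nu_\phi|\le C\nu$.

By Lemma 2.1(c), we can move the right endpoints of $I_0,\dots,I_k$ successively to the left, keeping the intervals consecutive, so that
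$$\int\kappa_{I_l}\,d\nu=1,\qquad l=0,\dots,k. \tag{2.5}$$
The new intervals need not be cells. Let $E$ and $\kappa$ equal $E_{I_l}$ and $\kappa_{I_l}$ on the interior of $I_l$. Inequalities involving $E$ are understood on these interiors. Lemma 2.1(b) gives $|u|\le CE$.

*Step 2: a B-spline.* Fix a point $\theta_l$ in the interior of each $I_l$. All divided differences of $t\mapsto K_t(x)$ of order at most $k$ are nonnegative. Consider the B-spline
$$S=[\theta_1,\dots,\theta_k]K-[\theta_0,\dots,\theta_{k-1}]K\ge0,$$
which is supported on $[\theta_0,\theta_k]$, and put $\pi(x)=\prod_{l=1}^{k-1}(x-\theta_l)$. Choose $z\in(\theta_0,\theta_k)$, interior to some $I_l$, such that $S/E\le2S(z)/E(z)$. Let $s=\min(z-\theta_0,\theta_k-z)$. We claim that
$$|\pi(x)|S(z)\le Cs^{k-1}\qquad\text{for }|x-z|\le s. \tag{2.6}$$
By the reflection symmetry of B-splines, it suffices to treat $s=\theta_k-z$. Put $\xi=\theta_k+s$. In Newton's expansion of $K_\xi(z)$ at the nodes $\theta_1,\dots,\theta_k$, all terms and the remainder are nonnegative. Therefore
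$$(2s)^{k-1}=K_\xi(z)\ge\pi(\xi)\,[\theta_1,\dots,\theta_k]K(z)\ge\pi(\xi)S(z).$$
Since $|x-\theta_l|\le2(\xi-\theta_l)$, the claim follows.

*Step 3: where to cut.* We find an interval $R\subset[z-s,z+s]$, of length at least $\ell=s/(2k)$ and contained in a single $I_l$, on which $E\le CE(z)$.

Let $I=[a,b]$ be the interval containing $z$. If $b-z\ge s/2$, take $R=[z,z+s/2]$. Otherwise $[b,b+s/2]$ contains an interval $R'$ of length $\ell$ lying in a single $I_l$. Let $M=\max_{R'}E_{I_l}$. By (2.2), $E\ge2^{1-k}M$ on the left half of $R'$. Since $\|E_{I_l}\|_{I_l}\le k$, the monotonicity of $\Phi$ gives $\ell\,\Phi(b,M)\le Cr$. By monotonicity again, the constant function $M$ satisfies $\|M\|_{[b-\ell,b]}\le C$.

Put $M'=M$ if $b-\ell\le a$, and $M'=\min\{M,E_I(b-\ell)\}$ otherwise. Then $M'\le E_I$ on $I\setminus[b-\ell,b]$, so $\|M'\|_I\le C$. Hence
$$M'\le C/\|1\|_I\le CE(z).$$
Take $R=R'$ if $M'=M$, and $R=[b-\ell,b]$ otherwise.

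*Step 4: cutting.* Let $Q$ be the middle third of $R$. On $Q$ we have $|u|\le CE(z)$ and $\kappa\ge cs^{k-1}/E(z)$. So (2.5) gives $\nu(Q)\le CE(z)s^{1-k}$. On $Q$, the function $u$ is the sum of $\int_QK_t\,d\nu_u$ and a polynomial, which is thus bounded by $CE(z)$. It follows that $|u^{(j)}|\le CE(z)s^{-j}$ almost everywhere on $Q$, for $j<k$.

Let $\chi$ be a fixed smooth step, rescaled to decrease from 1 to 0 across $Q$. Leibniz's rule gives
$$\nu_{\chi u}=\chi\nu_u+\sigma(x)\,dx,\qquad |\sigma|\le CE(z)s^{-k}1_Q .$$

*Step 5: moving $\sigma$ to the nodes.* For $x\in Q$ different from the nodes, let
$$S_x=\pi(x)(x-\theta_k)\,[x,\theta_1,\dots,\theta_k]K .$$
This is $K_x$ minus a linear combination of $K_{\theta_1},\dots,K_{\theta_k}$, whose coefficients are the Lagrange polynomials at $x$. Since $x\ge\theta_0$,
$$0\le(\theta_k-x)[x,\theta_1,\dots,\theta_k]K=[\theta_1,\dots,\theta_k]K-[x,\theta_1,\dots,\theta_{k-1}]K\le S .$$
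So $S_x$ is supported in $[\theta_0,\theta_k]$. By (2.6) and the choice of $z$,
$$|S_x|\le|\pi(x)|S\le Cs^{k-1}E/E(z).$$
Define $\phi_\theta=\chi u-\int S_x\,\sigma(x)\,dx$. Then $\phi_\theta\equiv u$ to the left of $\theta_0$, $\phi_\theta\equiv0$ to the right of $\theta_k$, and for some numbers $c_l$,
$$|\phi_\theta|\le CE,\qquad\nu_{\phi_\theta}=\chi\nu_u+\sum_{l=1}^kc_l\delta_{\theta_l}.$$

To bound $c_l$, let $d=d_{I_l}(\theta_l)$ and $U=[\theta_l-d/2,\theta_l+d/2]$. By (2.2), $E$ and $\kappa$ are comparable on $U$ to their values at $\theta_l$. Hence (2.5) gives $d^{k-1}\nu(U)\le CE(\theta_l)$. On $U$,
$$\phi_\theta=p+c_lK_{\theta_l}+\int_UK_t\,\chi(t)\,d\nu_u(t)\qquad\text{for some }p\in\mathcal P,$$
so $|p+c_lK_{\theta_l}|\le CE(\theta_l)$ there. By scaling, the uniform distance on $U$ from $K_{\theta_l}$ to $\mathcal P$ is $cd^{k-1}$. Therefore
$$|c_l|\le C/\kappa(\theta_l). \tag{2.7}$$

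*Step 6: averaging.* Let the $\theta_l$ be independent with laws $\kappa_{I_l}d\nu$, which are probability measures by (2.5). The construction is measurable in $\theta$ if $z$ is the first admissible rational in a fixed enumeration. Let $\phi$ be the expectation of $\phi_\theta$. Then $|\phi|\le CE$, so $\|\phi\|_J\le C$. By (2.7), the expectation of $|c_l|\delta_{\theta_l}$ is at most $C\nu$ restricted to the interior of $I_l$. Hence $|\nu_\phi|\le C\nu$, and the required identities hold on $(0,\alpha]$ and $[\alpha',\infty)$. □

**Proof of Proposition 2.4.** Let $u=f-g_0$ and $\lambda_l=1+\|u\|_{J_l}$. Let $\phi_l$ be the cut-off of $u$ in $J_l$ given by Proposition 2.3 with $\lambda=\lambda_l$. Put $w_l=(1-q)q^{l-1}$ for $1\le l<N$, $w_N=q^{N-1}$, and
$$\phi=\sum_{l=1}^Nw_l(\phi_l-\phi_{-l}).$$
Then $\phi\equiv u$ on $J_0$, $\phi$ vanishes outside the blocks, and $\|\phi\|\le C\sum_lq^{|l|}\lambda_l$.

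Write $\nu_l$ for the measure associated with $f_{J_l}$. For $1\le l<N$ we have $\sum_{i>l}w_i=q^l=C_0w_l$. So on the interior of $J_{\pm l}$,
$$\nu_\phi\ge q^l(\nu_f-\nu_{g_0})-q^l(\nu_f+\nu_{g_0}+\lambda_{\pm l}\nu_{\pm l})\ge-2\nu_{g_0}-q^l\lambda_{\pm l}\nu_{\pm l}.$$
On the interior of $J_{\pm N}$,
$$\nu_\phi\ge-C_0q^{N-1}(A\nu_h+\nu_{g_0}+\lambda_{\pm N}\nu_{\pm N}).$$
Elsewhere $\nu_\phi$ is $\nu_u$ times a factor in $[0,1]$, so it is at least $-\nu_{g_0}$.

By the convexity of $\mathcal B(r)$, there are $h'\in\mathcal B(r)$ and a number $\Lambda_0$ of the asserted size such that $\nu_\phi\ge-\Lambda_0\nu_{h'}$ and $\|\phi\|\le\Lambda_0$. The functions
$$f_2=\frac{g_0+h'}2,\qquad f_1=f_2+\frac{\phi}{2\Lambda_0}$$
then belong to $\mathcal B(r)$, and we take $\Lambda=2\Lambda_0$. □

**Proof of Lemma 2.5.** Constants in this proof may depend on $k,A,\zeta$. We may assume that $nr$ exceeds a large constant. Let
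$$\Psi(s,t)=\frac{\min(s_+,2)}{\max(t,1/4)}-1,\qquad\varphi(s)=\frac{(s-1)^2}{1+|s-1|}.$$
The function $\Psi$ is Lipschitz, monotone in each variable, bounded by 7 in absolute value, and zero at $(1,1)$. For $s,t\ge0$, put $s'=\min(s,2)$ and $t'=\max(t,1/4)$. Then
$$\Psi(s,t)-s+t=(1/t'-2+t)+(s'-1)(1/t'-1)-(s-2)_+ .$$
The first term is at least $\varphi(t)$. The second has absolute value at most $8\sqrt{\varphi(s)\varphi(t)}$, and $(s-2)_+\le\varphi(s)$. Hence
$$\Psi(s,t)-s+t\ge\tfrac12\varphi(t)-33\varphi(s).$$
Also $s/t-1\ge\Psi(s,t)$ for $t>0$. For any interval $U$ we obtain
$$\mathcal L_U(f-\widehat g_n)\ge\tfrac12\rho_U(\widehat g_n-g_0)-33\rho_U(f-g_0)+\int_U\Psi\Big(\frac f{g_0},\frac{\widehat g_n}{g_0}\Big)d(\mathbb G_n-G_0).$$
The set $\{g_0=0\}$ causes no difficulty here: it almost surely contains no observation, and $\Phi(x,v)=|v|$ on it. By (2.3), it remains to bound the last integral by $\zeta r$, uniformly over intervals $U\subset I$ and pairs of functions in $\mathcal F(I,A)$.

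Let $T=\{x\in I:E_I(x)>Bg_0(x)\}$, where $B\ge1$. On $T$ we have $\Phi(x,E_I(x))\ge Bg_0(x)/2$, so $G_0(T)\le2k^2r/B$. Choose $B$ to make this at most $\zeta r/56$. By Chernoff's inequality, $\mathbb G_n(T)\le3\zeta r/56$ with probability at least $1-e^{-cnr}$. In that case $T$ contributes at most $\zeta r/2$.

Put $w=(E_I/g_0)1_{I\setminus T}$. Then $\int w^2dG_0\le(1+B)\rho_I(E_I)\le Cr$. By Lemma 2.1(b), the remaining integrands belong to the class of functions
$$\Psi(1+\gamma_1w,\,1+\gamma_2w),$$
where $\gamma_1,\gamma_2$ have supremum norm and variation at most $C$. The indicator of $U$ has been absorbed into $\gamma_1$ and $\gamma_2$.

Uniformly bounded monotone functions have $L_2$ bracketing entropy at most $C/\varepsilon$ under every probability measure (van der Vaart and Wellner (1996), Theorem 2.7.5). We apply this with the measure proportional to $w^2dG_0$. Our class is then uniformly bounded, has $L_2(G_0)$ radius at most $C\sqrt r$, and has bracketing entropy at most $C\sqrt r/\varepsilon$. Its entropy integral is thus at most $C\sqrt r$.

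Let $Y$ be the supremum of $|\int\psi\,d(\mathbb G_n-G_0)|$ over the class. The bracketing maximal inequality (ibid., Lemma 3.4.2) gives $\mathbb EY\le C(\sqrt{r/n}+1/n)$. Talagrand's inequality (Massart (2000)) gives
$$\mathbb P\big(Y>2\mathbb EY+C\sqrt{ry/n}+Cy/n\big)\le e^{-y}.$$
Taking $y=cnr$ with $c$ small, we obtain $Y\le\zeta r/2$ with the required probability. □

**Proof of Proposition 2.6.** The constants are chosen in the following order. First, $A_1=500C_0$. Next, $A_2$ is a sufficiently large multiple of $A_1$, with a factor depending only on $k$. Finally, $N$ is a large integer depending on $k$, $A_1$ and $A_2$.

Let $\eta(r)$ be the supremum, over all $r$-cells, of the probability that the cell is not good. If $r\ge2$, then $\eta(r)=0$. Indeed, $\widehat g_n\in\mathcal B(r)$ by (2.1), which gives (ii). By (1.3), $|V_f|\le\int f$ for $f\in\mathcal M$, so $|W_f|\le2+\sqrt r+r\le3r$ for $f\in\mathcal B(r)$. We shall prove that
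$$\eta(r)\le L\,\eta(2r)+Ce^{-cnr} \tag{2.8}$$
with $L$ depending only on $k$. Iteration then gives $\eta(r)\le C\sum_{j\ge0}L^je^{-c2^jnr}\le Ce^{-cnr}$ for $nr\ge1$. For $nr<1$ there is nothing to prove.

*Step 1: information from level $2r$.* Place $I$ in the middle block of consecutive $r$-blocks $J_{-N},\dots,J_N$, with union $Z$. By Lemma 2.2, $Z$ is covered by at most $L=CN$ cells of level $2r$. Suppose all of them are good. Then
$$|W_f|\le2A_1r\quad\text{on }Z,\qquad f\in\mathcal B(r). \tag{2.9}$$
On each covering cell, $\widehat g_n-g_0\equiv2A_2(f_1-f_2)$ with $f_1,f_2\in\mathcal B(r)$. Hence, for some $h\in\mathcal B(r)$,
$$\|\widehat g_n-g_0\|_Z\le4A_2L,\qquad\nu_{\widehat g_n}\le(1+2A_2L)\nu_h\quad\text{on }Z. \tag{2.10}$$

Put $A=5A_2L$ and $\zeta=1/((2N+1)(k+1))$. Suppose also that the event of Lemma 2.5 holds for each of the $r$-cells making up $Z$. The probability that one of our suppositions fails is at most the right side of (2.8). It remains to show that, under these suppositions, $I$ is good.

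By (2.10), $\widehat g_n\in\mathcal F(I',A)$ for each of these $r$-cells $I'$. Summing over cells, we obtain, for $x<y$ in $Z$,
$$W_f(y)-W_f(x)\ge\tfrac12\rho_{[x,y]}(\widehat g_n-g_0)-33\rho_{[x,y]}(f-g_0)-r, \tag{2.11}$$
provided that $f\in\mathcal F(I',A)$ for the cells meeting $(x,y)$. In particular, for $f\in\mathcal B(r)$, every increment of $W_f$ within $Z$ is at least $-34r$.

*Step 2: property (ii).* Taking $f=g_0$ in (2.9) and (2.11) gives
$$\rho_Z(\widehat g_n-g_0)\le10A_1r, \tag{2.12}$$
a bound that does not depend on $N$. Thus $\|\widehat g_n-g_0\|_Z\le10A_1$. Choose $N$ so large that $Aq^N\le1$, which is possible because $A$ grows linearly in $N$. By (2.10), Proposition 2.4 applies to $\widehat g_n$ and yields $\Lambda\le CA_1$, with $C$ independent of $N$ and $A_2$. This proves (ii), by the choice of $A_2$.

*Step 3: property (i).* Fix $f\in\mathcal B(r)$, and put $u=f-\widehat g_n$ and $\lambda=1/A_1$. By (2.12),
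$$\rho_Z(u)\le2\rho_Z(f-g_0)+2\rho_Z(\widehat g_n-g_0)\le22A_1r.$$
So at most $22A_1^3$ blocks $J$ have $\|u\|_J>\lambda$.

If $W_f$ increases by more than $35r$ across each of $M$ blocks, its increment across $Z$ is at least $35Mr-34(M+1)r$. By (2.9), $M\le4A_1+34$. We take $N>22A_1^3+4A_1+34$. Then on each side of $J_0$ there is a block $J=[\alpha,\alpha']$ with
$$\|u\|_J\le\lambda,\qquad W_f(\alpha')-W_f(\alpha)\le35r. \tag{2.13}$$

Take such a block to the right of $J_0$, and let $\phi$ be the cut-off of $u$ from Proposition 2.3. Define
$$\tilde f=\frac{f+\widehat g_n+\lambda f_J+\phi/C_0}{2+\lambda}.$$
We have $0\le\nu_{\tilde f}\le\nu_f+\nu_{\widehat g_n}+\lambda\nu_{f_J}$ and $\|\tilde f-g_0\|_J\le(2+3\lambda)/(2+\lambda)\le2$. So $\tilde f\in\mathcal F(I',A)$ for the cells $I'$ of $J$. By (2.11), the increment of $W_{\tilde f}$ across $J$ is at least $-133r$.

On the other hand,
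$$(2+\lambda)W_{\tilde f}=W_f+\lambda W_{f_J}+V_\phi/C_0,\qquad V_\phi(\alpha)=W_f(\alpha),\qquad V_\phi(\alpha')=0 .$$
Taking increments across $J$ and using (2.9) and (2.13), we find
$$-399r\le35r+4\lambda A_1r-W_f(\alpha)/C_0 .$$
Hence $W_f(\alpha)\le438C_0r$. For $x\in J_0$ it follows that $W_f(x)\le W_f(\alpha)+34r\le A_1r$.

For a block to the left of $J_0$, use $u-\phi$ in place of $\phi$. Now $V_{u-\phi}(\alpha)=0$ and $V_{u-\phi}(\alpha')=W_f(\alpha')$, and the same calculation gives $W_f(\alpha')\ge-438C_0r$. Hence $W_f\ge-A_1r$ on $J_0$. This proves (i), and with it (2.8). □

**Proof of Theorem 1.3.** By Lemma 2.1(b) and (2.1), every $r'$-cell $I$ satisfies
$$\inf_{p\in\mathcal P}\int_I|g_0-p|\le C\big(\sqrt{r'G_0(I)}+r'\big).$$
If $r'$ is a sufficiently small multiple of $r$, this implies $G_0(I)\le m_0(r)$. After renaming $r'$ as $r$, we may therefore assume that $r\le m$ and that every $r$-cell has mass at most $m$. We may also assume $nr\ge1$.

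Partition $(0,\infty)$ into consecutive $r$-blocks $J_l$, $l\in\mathbb Z$, and put
$$\mu_l=\sqrt r+\sum_{i\in\mathbb Z}q^{|i-l|}\sqrt{G_0(J_i)}.$$
Then $\mu_l\le C_1\sqrt m$, with $C_1$ depending only on $k$.

Fix $l$ and let $\delta=\sqrt r/\mu_l$. Note that $\|\delta g_0\|_{J_i}\le\delta\sqrt{G_0(J_i)/r}$. Apply Proposition 2.4 to $(1+\delta)g_0$, with middle block $J_l$, $h=g_0$ and $A=2$. It gives $\delta g_0\equiv\Lambda(f_1-f_2)$ on $J_l$, with $\Lambda\le C$ and $f_1,f_2\in\mathcal B(r)$. By (2.3) and the locality of $V$,
$$\mathbb G_n-\widehat G_n=V_{g_0}-W_{g_0}=\frac\Lambda\delta\,(W_{f_1}-W_{f_2})-W_{g_0}\qquad\text{on }J_l. \tag{2.14}$$

Let $j\ge0$ be the largest integer with $2^j\mu_l\le C_1\sqrt m$. By Lemma 2.2, $J_l$ is covered by at most $C^{j+1}$ cells of level $2^jr$. If all of them are good, (2.14) gives
$$\sup_{J_l}|\mathbb G_n-\widehat G_n|\le C2^jr/\delta\le C\sqrt{rm}. \tag{2.15}$$
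By Proposition 2.6, the probability that (2.15) fails is at most
$$C^{j+1}e^{-c2^jnr}\le C4^{-j}e^{-cnr/2}\le C\frac{\mu_l^2}{m}\,e^{-cnr/2}.$$

Now take the quantiles $x_i$ with $G_0(x_i)=ir\in(0,1)$, and select a block containing each of them. At most $1/r$ distinct blocks are selected. By Young's convolution inequality, the sum of their $\mu_l^2$ is at most $C$. So $|\mathbb G_n-\widehat G_n|\le C\sqrt{rm}$ at all the $x_i$, except with probability at most $Cm^{-1}e^{-cnr}$.

The quantiles divide the half line into at most $2/r$ intervals, each of mass at most $r$. Put $y=\sqrt{m/r}\ge1$. By Chernoff's inequality, the probability that one of these intervals has empirical mass above $3\sqrt{rm}$ is at most
$$\frac2r\,e^{-cn\sqrt{rm}}=\frac{2y^2}m\,e^{-cnry}\le\frac Cm\,e^{-cnr/2}.$$
Since $\widehat G_n$ and $\mathbb G_n$ are nondecreasing and agree at $0$ and $\infty$, the bound extends from the quantiles to the whole half line. □

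**Proof of Proposition 1.1.** Let $f_\theta=kK_\theta/\theta^k$, with distribution function $F_\theta$. The function $z(x)=1/(1-x)$ has mean $k/(k-1)$ under $F_1$. For small $h>0$ and $0\le\varepsilon\le h$, let $P_\varepsilon$ be $F_{1+\varepsilon}$ conditioned on $(0,1-h]$. The mean of $z$ under $P_\varepsilon$ is
$$M(\varepsilon)=\frac{k\int_h^1(y+\varepsilon)^{k-1}y^{-1}\,dy}{(1+\varepsilon)^k-(h+\varepsilon)^k}.$$
Direct calculation gives $M(0)\le k/(k-1)-ch^{k-1}$, and $|M'|\le C\log(1/h)$ on $[0,h]$. Moreover,
$$\frac{k-1}kM(h)\ge\begin{cases}1+h\log(1/h)-O(h),&k=2,\\[2pt] 1+h/(k-2)-O(h^2),&k\ge3.\end{cases}$$
So for small $h$ there is $\varepsilon$ with $M(\varepsilon)=k/(k-1)$ and $ch^{k-1}/\log(1/h)\le\varepsilon\le h$.

The ratio $dP_\varepsilon/dF_1$ increases on $(0,1-h]$ and vanishes afterwards, so it exceeds 1 exactly on an interval. Since the means of $z$ agree, $\int\psi(z)\,dP_\varepsilon\le\int\psi(z)\,dF_1$ for every convex $\psi$. This is the crossing criterion of Karlin and Novikoff (1963). To verify it, subtract from $\psi$ its chord over the corresponding interval of $z$-values.

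Split $(0,1-h]$ into $n$ intervals of equal $P_\varepsilon$-probability. In the $i$-th interval, let $X_i$ be the point at which $z$ equals its conditional mean. For every $t>0$, the function
$$K_t/f_1=k^{-1}\big(1+(t-1)z\big)_+^{k-1}$$
is convex in $z$. Jensen's inequality and the preceding comparison give
$$\int\frac{K_t}{f_1}\,d\mathbb G_n\le\int\frac{K_t}{f_1}\,dP_\varepsilon\le\int_0^1K_t\le\frac{t^k}k .$$
Thus $\int\log(f/f_1)\,d\mathbb G_n\le\int(f/f_1-1)\,d\mathbb G_n\le0$ for every $k$-monotone density $f$, so $f_1$ is the MLE. With $g_0=f_{1+\varepsilon}$ and $n\ge h^{-k}$,
$$\|\mathbb G_n-G_0\|_\infty\le(2h)^k+\frac1n\le Ch^k,\qquad\|\widehat G_n-G_0\|_\infty\ge F_1(\tfrac12)-F_{1+\varepsilon}(\tfrac12)\ge c\varepsilon .$$
The ratio of the two errors is at least $c/(h\log(1/h))$, which tends to infinity as $h\to0$. □
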